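\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}

\title{State-dependent costs in parallel replica dynamics:\\
lower bounds and pointer orderings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how fast the parallel step of the Parallel Replica Dynamics can be when
the cost of a simulation step depends on the state. Each of $R$ identical
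processors follows one discrete time trajectory from an exact quasistationary
sample. We allow any rule for stopping and choosing an output whose escape
point has the correct law for all finite chains. For a metastable chain with an
atomless quasistationary distribution, no repeated states, and mean escape time
$\E(T)\ge R$, we prove that no such rule beats the synchronous ordering in mean
wall-clock time by more than a factor $C(m\log m)^{2/3}$. Here
$m=3+R\tau/\E(T)$, and $\tau$ is the mixing time of the reversed chain. We then
construct exactly consistent orderings that depend on the trajectories, and use
them to show that the exponent $2/3$ is optimal. In one example they give a
speedup of order $R$, while every ordering independent of the trajectories
gives $O(\sqrt R)$.
\end{abstract}

\section{Introduction}

Simulations of molecules and reaction networks often spend most of their time
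waiting for a process to leave a metastable set. The Parallel Replica Dynamics
(ParRep)~\cite{voter} shares this wait among $R$ processors. Independent
replicas start from the quasistationary distribution (QSD) of the set, their
steps are put in some order, and the first escape in that order is reported.
With a suitable order the escape time and the escape point have exactly the
right law, whatever the underlying Markov process~\cite{als,lebris}.

The choice of order matters when the replicas advance at different speeds.
Processors with deterministic speeds are treated in~\cite{lebris,voter}, and
ParSplice~\cite{parsplice} is an asynchronous implementation.
Aristoff~\cite{aristoff} gave a general theory based on trajectory fragments.
He proved that fragments may be ordered by wall-clock time if the wall-clock
times are independent of the trajectories~\cite[Proposition~6.2]{aristoff},
and that this hypothesis cannot simply be
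deleted~\cite[Remark~10.5]{aristoff}. As he observes, it can fail for adaptive
integrators and for piecewise deterministic processes simulated by thinning.
The synchronous ordering, in which the replicas take turns, remains consistent
in these cases. But it waits for the slowest replica.

In this article we ask how much of that wait can be removed. We work in
discrete time, with identical processors and one trajectory per processor,
started at an exact QSD sample. The answer depends on the parameter
$m=3+R\tau/\E(T)$, where $T$ is the escape time and $\tau$ is the mixing time
of the reversed chain.

First, we prove a lower bound on wall-clock time. It applies to every rule that
gets the law of the escape point right for all finite chains, including rules
that reorder, discard or randomly select escapes. It holds for each cost
function and each chain satisfying Assumption~\ref{A}, which asks that
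$R\le\E(T)$, that $\tau\le\E(T)/100$, that the QSD has no atoms, and that
states do not repeat. The gain over the synchronous ordering is then at most
$C(m\log m)^{2/3}$. In particular, if $R\tau\le\E(T)$, the synchronous ordering
is optimal up to a universal constant, however uneven the costs are. Second, we
show that an ordering need not be independent of the trajectories to be exactly
consistent, by constructing a family that we call pointer orderings. Lastly, we
give chains on which a pointer ordering beats every ordering independent of the
trajectories by a factor of order $m^{2/3}$. The largest possible gain is thus
determined up to a factor $(\log m)^{2/3}$, which we have not been able to
remove.

Bias caused by computing times is well known in other settings. Glynn and
Heidelberger~\cite{gh} studied independent replications under a time
constraint, and showed that consistency can require running past the deadline.
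See~\cite{anytime} for Markov chain Monte Carlo and~\cite{reia} for absorbing
processes. The efficiency of the standard ParRep algorithm is analyzed
in~\cite{bls}, and limits on parallel sampling from a given density are proved
in~\cite{pozza,zhou}. We know of no earlier lower bound for general ParRep
rules with state-dependent costs. Our proofs borrow three classical ideas: time
reversal from a killing time~\cite{nagasawa}, Le Cam's comparison of two nearby
models~\cite{tsybakov}, and the lifting of Markov chains~\cite{br,dhn}.

Sections~\ref{sec:notation} and~\ref{sec:memory} fix notation and define
$\tau$. Section~\ref{sec:rules} describes the rules that we allow. The lower
bounds are stated in Section~\ref{sec:lower}, and pointer orderings and the
matching example in Section~\ref{sec:pointer}. The proofs are collected in
Section~\ref{sec:proofs}.

\section{Notation}\label{sec:notation}

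Fix a standard Borel space $E$ and a measurable set $U\subseteq E$, with $U$
and $E\setminus U$ uncountable. We write $X(j)_{j\ge0}$ for a time homogeneous
Markov chain in $E$ with kernel $P$, and $T=\inf\{j:X(j)\notin U\}$. By
\emph{step $j$} we mean the transition from $X(j)$ to $X(j+1)$. The integral of
$v$ against $\mu$ is $\mu(v)$, and $\osc v$ is the essential supremum of $v$
minus its essential infimum. Sets, functions and kernels are tacitly
measurable. The letters $c$ and $C$ denote positive universal constants, which
may change from line to line unless they carry a subscript.

\section{Metastability and memory}\label{sec:memory}

We suppose that $X(0)$ is drawn from a QSD $\rho$ in $U$. This means that
$\rho(U)=1$ and
\[
 \int\rho(dx)P(x,B)=\alpha\rho(B)\qquad\text{for all }B\subseteq U,
\]
where $\alpha=1-p\in(0,1)$. Then $\PP(T>j)=\alpha^j$ and $\E(T)=1/p$, and
$X(j)$ has law $\rho$ given $T>j$; see~\cite{als,cms}. The \emph{reversed
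kernel} is the Markov kernel $Q$ on $U$ defined by
\begin{equation}\label{reverse}
 \rho(dx)P(x,dy)=\alpha\,\rho(dy)Q(y,dx),\qquad x,y\in U.
\end{equation}
Thus $Q^j(y,\cdot)$ is the law of $X(0)$ given $T>j$ and $X(j)=y$.

\begin{definition}
The memory time $\tau$ is the least $j\ge1$ such that
$\osc(Q^jv)\le\frac12\osc v$ for all $v\in L^\infty(\rho)$.
\end{definition}

The memory time plays the part of the decorrelation time in ParRep. For
instance, $\tau\le j$ if the law of $X(j)$ given $T>j$ is at least $\rho/2$
from every starting point. It is also finite under the ergodicity assumption
of~\cite{als}. See Remark~\ref{rmk:tau}.

\begin{assumption}\label{A}
The chain and the number $R$ of replicas satisfy the following.
\begin{itemize}
\item[(i)] $\tau\le\E(T)/100$ and $2\le R\le\E(T)$.
\item[(ii)] $\rho$ has no atoms, and $X(0),\ldots,X(T-1)$ are almost surely
distinct.
\end{itemize}
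\end{assumption}

The bound on $\tau$ expresses metastability. Condition (ii) is typical of
continuous state spaces. It prevents an algorithm from joining trajectories at
states that happen to coincide. Any chain satisfies (ii) after each $X(j)$ is
given an independent uniform label in $[0,1]$, and such labels change neither
$T$ nor $\tau$. Throughout, we put
\begin{equation}\label{nm}
 n=\left\lceil\frac{\E(T)}R\right\rceil,\qquad m=3+\frac{R\tau}{\E(T)}.
\end{equation}
A replica makes about $n$ steps in a parallel step. So $m$ is bounded when
$\tau$ steps of dephasing take no longer, in physical time, than the parallel
step that they prepare.

\section{Parallel steps with state-dependent costs}\label{sec:rules}

Fix a cost function $\kappa:U\to(0,\infty)$, not necessarily bounded. A step
from $x$ takes wall-clock time $\kappa(x)$. Let $X^1,\ldots,X^R$ be independent
copies of $X$, stopped at their escape times $T^1,\ldots,T^R$. Processor $r$
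computes $X^r$ without pausing. For $j\le T^r$, the state $X^r(j)$ therefore
becomes known at wall-clock time
\[
 A^r(j)=\sum_{0\le i<j\wedge T^r}\kappa(X^r(i)).
\]
We use the same formula for $j>T^r$. Pausing a processor, or sharing processors
among replicas, could only delay this information. Dephasing, communication and
bookkeeping are not charged.

\begin{definition}\label{def:rule}
An input consists of an independent random seed and $R$ finite paths, each
lying in $U$ except for its last point. A rule assigns to each input a time
$W\in[0,\infty)$ and a point $X_{par}\in E\setminus U$, and does not anticipate:
if a second input has the same seed, and agrees with the first at all states
known by time $W$, then it is assigned the same $(W,X_{par})$.
\end{definition}

\begin{definition}\label{def:consistent}
A test chain is a Markov chain on a finite subset of $E$ that escapes $U$
almost surely, is irreducible and aperiodic on its states in $U$, and starts at
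its QSD. A rule is $\varepsilon$-consistent if, on $R$ independent copies of
any test chain, the law of $X_{par}$ is within $\varepsilon$ in total variation
of the law of that chain's escape point. It is consistent if this holds with
$\varepsilon=0$.
\end{definition}

This asks less than consistency in~\cite{aristoff}, since escape times and time
averages are unconstrained. A rule may depend on $U$, $\kappa$ and $R$, and may
be tuned to run quickly on one particular chain. Like ParRep itself, however,
it must stay valid for other chains. Our lower bounds do not cover methods
valid only for a restricted class of dynamics, or methods that branch
trajectories or draw further QSD samples.

The usual rules are \emph{orderings}. An ordering repeatedly selects a replica
and uses its next step, until the step used is an escape. It reports the escape
point $X_{par}$ and the number $T_{par}$ of steps used. If $J^r$ steps of
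replica $r$ were used, its wall-clock time is $W=\max_rA^r(J^r)$. We call an
ordering \emph{blind} if its sequence of selections is independent of the
trajectories. The orderings of~\cite[Propositions~6.1 and~6.2]{aristoff} are
blind, for every fragment length. The \emph{synchronous ordering} selects
$1,\ldots,R,1,\ldots,R,\ldots$, and we write $W_{sync}$ for its wall-clock
time. The \emph{speedup} of a rule is $\E(A^1(T^1))/\E(W)$.

Our benchmark is the time for the slowest replica to make $n$ steps,
\[
 M=\max_{1\le r\le R}A^r(n).
\]

\begin{proposition}[Synchronous ordering]\label{prop:sync}
We have $\E(W_{sync})\le2\E(M)$.
\end{proposition}

\section{Lower bounds}\label{sec:lower}

The next theorem is not only a worst case bound. It applies separately to each
chain and each cost function, with the same constant. Infinite expectations are
allowed.

\begin{theorem}[Wall-clock time of consistent rules]\label{thm:lower}
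Suppose Assumption~\ref{A} holds.
\begin{itemize}
\item[(i)] Every consistent rule satisfies
\[
 \E(W)\ge\frac{c\,\E(M)}{(m\log m)^{2/3}}
 \ge\frac{c\,\E(W_{sync})}{2(m\log m)^{2/3}}.
\]
\item[(ii)] Every $\varepsilon$-consistent rule satisfies, for all $t>0$,
\[
 \PP(W>t)\ge\frac{c\,\PP(M>100t)}{m\log m}-\varepsilon.
\]
\end{itemize}
In particular, if $R\tau\le\E(T)$, the infimum of $\E(W)$ over consistent rules
lies between $c\,\E(M)$ and $2\E(M)$, and the synchronous ordering is optimal
up to a universal constant.
\end{theorem}

The idea is to hide a new exit at the end of each expensive stretch of
trajectory. A consistent rule must sometimes report this exit, and to find it
the rule must usually compute the whole stretch. The new exit also perturbs the
QSD, so a rule might detect it from the $R$ starting points and avoid the work
when it is absent. The parameter $m$ limits how well this can be done.

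Theorem~\ref{thm:lower} can rule out linear speedup even when the chain has no
memory, no step costs more than the ideal duration of the parallel step, and a
small fixed bias is tolerated.

\begin{corollary}\label{cor}
Let $R\ge16$ and $n\ge\log R$ be integers, and let $U=[0,1]$. At each step let
the chain escape with probability $1/(Rn)$, and otherwise move to an
independent uniform point of $U$. Let $\kappa(x)=1+n\one_{x<1/n}$. There is a
universal $\varepsilon_0>0$ such that every $\varepsilon_0$-consistent rule has
speedup at most $CR\log\log R/\log R$ on this chain.
\end{corollary}

\section{Pointer orderings}\label{sec:pointer}

We now construct orderings that react to the positions of the replicas. Let
$\nu$ be the uniform law on $\{1,\ldots,R\}\times[0,1)$. A point $z=(r,v)$ of
this space is a \emph{pointer} to replica $r$. For each configuration
$\mathbf x=(x^1,\ldots,x^R)\in U^R$, choose a Markov kernel
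$\Pi_{\mathbf x}$ on pointers such that
\begin{equation}\label{preserve}
 \nu\Pi_{\mathbf x}=\nu.
\end{equation}
Algorithm~\ref{alg} uses these kernels to order the steps. It also accumulates
the values of a bounded function $f$, as needed for stationary averages. The
processors run ahead independently, and the algorithm only reads their output.

\begin{algorithm}[ht]
\caption{A pointer ordering in $U$}\label{alg}
Let $\mathbf x=(X^1(0),\ldots,X^R(0))$. Draw $z$ independently from $\nu$, set
$T_{par}=f_{par}=0$, and repeat:
\smallskip

{\bf 1.} Write $z=(r,v)$. Add $1$ to $T_{par}$ and $f(x^r)$ to $f_{par}$.

{\bf 2.} Replace $x^r$ by the next state of replica $r$. If this state is
outside $U$, call it $X_{par}$ and stop.

{\bf 3.} Using the new configuration $\mathbf x$, replace $z$ by a sample of
$\Pi_{\mathbf x}(z,\cdot)$.
\end{algorithm}

\begin{theorem}[Consistency of pointer orderings]\label{thm:pointer}
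Suppose~\eqref{preserve} holds. For every Markov chain started at a QSD in $U$
with $0<p<1$, the pair $(T_{par},X_{par})$ in Algorithm~\ref{alg} has the law
of $(T,X(T))$, and
\[
 \E(f_{par})=\E\left(\sum_{j=0}^{T-1}f(X(j))\right).
\]
\end{theorem}

These are the conclusions of~\cite[Theorems~5.2 and~5.3]{aristoff}. They hold
because at each fixed time the pointer is independent of the configuration,
although its history depends on the trajectories. The mean number of expensive
steps used is therefore unchanged. But these steps can be gathered into rare
bursts, during which many processors perform them at once.

\subsection{Example: a corridor with expensive points}\label{sec:example}

Fix integers $b\ge300$, $R\ge b^4$ and $n\ge\log R$, and put
\[
 s=b^2n,\qquad \ell=b^3n,\qquad p=\frac1{Rn},\qquad u=\frac1{bRn}.
\]
The chain lives on $\{0,1,\ldots,3\ell\}$ until it escapes, which it does with
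probability $p$ at each step. If it does not escape, it moves as follows. From
$0$ it goes to $1$ with probability $u/(1-3\ell u)$, and otherwise stays put.
From $1\le i<3\ell$ it goes to $i+1$, and from $3\ell$ to $0$. So it rests for
a random time and then travels deterministically through a corridor. Its QSD
gives mass $u$ to each $i\ge1$. The cost is
\[
 \kappa=1+s\one_B,\qquad B=\{\ell+s,\ell+2s,\ldots,\ell+bs\}.
\]
We attach uniform labels to all states, as in Section~\ref{sec:memory}, and
omit them from the notation.

\begin{theorem}[Sharpness]\label{thm:example}
This chain satisfies Assumption~\ref{A}, with $m=3+3b^3$, and its mean serial
cost lies between $Rn$ and $2Rn$. Moreover:
\begin{itemize}
\item[(i)] every blind ordering has $\E(W)\ge b^2n/7$;
\item[(ii)] some pointer ordering has $\E(W)\le14n$.
\end{itemize}
\end{theorem}

The synchronous ordering is blind, so the exponent $2/3$ in
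Theorem~\ref{thm:lower} cannot be lowered. For $R=b^4$ the pointer ordering has
speedup at least $R/14$, while every blind ordering has speedup at most
$14\sqrt R$. The pointer ordering is tuned to this chain, but by
Theorem~\ref{thm:pointer} it is exact for other chains too.

Informally, the exponent arises as follows. The corridor holds about $b^2$
replicas, so about $b^2$ expensive steps can be done at once. The mean position
of these replicas fluctuates by about $\tau/b$. They can be held back by this
much without an atypical configuration appearing, which postpones their
expensive steps for about $m/b$ parallel steps. The gain is the smaller of
$b^2$ and $m/b$, and is largest when $b^3$ is of order $m$.

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:sync}]
The synchronous ordering uses at most $\min_rT^r$ steps of any replica. Hence
\[
 W_{sync}\le\sum_{i\ge0}\one_{\min_rT^r>in}\,
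 \max_r\big(A^r((i+1)n)-A^r(in)\big).
\]
The event in the $i$th term has probability $\alpha^{Rni}\le e^{-i}$. Given
this event, the states $X^r(in)$ are independent with law $\rho$, so the
maximum has the law of $M$. Finally $\sum_{i\ge0}e^{-i}<2$.
\end{proof}

The hidden exit will depend on the recent past, so the paths given to the rule
will not be Markov. The next two lemmas show that consistency for test chains
extends to such paths. Geometric random variables take values in
$\{1,2,\ldots\}$.

\begin{lemma}\label{lem:reverse}
For a Markov chain started at a QSD with $0<p<1$, the path
$(X(0),\ldots,X(T))$ has the law of $(Y_G,Y_{G-1},\ldots,Y_0)$, for some random
sequence $(Y_j)_{j\ge0}$ and an independent geometric variable $G$ with
parameter $p$.
\end{lemma}

\begin{proof}
By~\eqref{reverse}, for $y_1,\ldots,y_j\in U$ and $y_0\notin U$,
\[
 \rho(dy_j)\prod_{i=1}^jP(y_i,dy_{i-1})
 =p\alpha^{j-1}\,\frac{\rho(dy_1)P(y_1,dy_0)}p
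 \prod_{i=1}^{j-1}Q(y_i,dy_{i+1}).
\]
The fraction is a probability law for $(Y_1,Y_0)$. Generate $Y_2,Y_3,\ldots$
from $Y_1$ using $Q$.
\end{proof}

\begin{lemma}\label{lem:transfer}
Let $(Y_j)_{j\ge0}$ be any random sequence such that $Y_0\notin U$, and such
that $Y_1,Y_2,\ldots$ lie in $U$, have atomless laws, and are almost surely
distinct. Let $G$ be independent and geometric, with any parameter
$p\in(0,1)$. If an $\varepsilon$-consistent rule is given $R$ independent
copies of $(Y_G,\ldots,Y_0)$, then the law of $X_{par}$ is within
$\varepsilon$ of that of $Y_0$.
\end{lemma}

\begin{proof}
First fix deterministic sequences $y^1,\ldots,y^k$, with $y^i_0\notin U$ and
with all $y^i_j$, $j\ge1$, distinct points of $U$. We claim that the conclusion
holds when $Y$ is chosen uniformly from these sequences.

Fix $J\ge1$ and a further point $*\in U$. Let $P_0$ send $y^i_j$ to $y^i_{j-1}$
for $1\le j\le J$, and set $P_0(*,*)=\alpha=1-p$ and $P_0(*,y^i_J)=p/k$. The
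restriction of $P_0$ to $U$ has $\alpha$ as a simple eigenvalue, and its other
eigenvalues are $0$. The corresponding QSD is
\[
 \rho_0(y^i_j)=p\alpha^{j-1}/k,\qquad\rho_0(*)=\alpha^J.
\]
The path started from $\rho_0$ is within $\alpha^J$ in total variation of
$(Y_G,\ldots,Y_0)$. For $0<\eta<1$, the kernel
$P_\eta(x,\cdot)=(1-\eta)P_0(x,\cdot)+\eta\delta_*$ defines a test chain. Its
Perron root in $U$ is at least $P_\eta(*,*)\ge\alpha$. As $\eta\to0$, each
limit point of its QSD is thus a left eigenvector of $P_0$ with nonzero
eigenvalue, and so equals $\rho_0$. The probability of each finite path then
converges. There are countably many paths, so the path laws converge in total
variation. Apply Definition~\ref{def:consistent}, and let $\eta\to0$ and then
$J\to\infty$. This proves the claim.

Now take $y^1,\ldots,y^k$ to be independent copies of the given $Y$. Almost
surely the claim applies to them. Averaging over these copies, the law of
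$X_{par}$ is within $\varepsilon$ of that of $Y_0$ when each replica picks one
of the $k$ sequences at random. With probability at least $1-R^2/k$ the picks
are all different, and given this the inputs are independent copies of
$(Y_G,\ldots,Y_0)$. Let $k\to\infty$.
\end{proof}

Assumption~\ref{A} is in force from here to the end of the proof of
Theorem~\ref{thm:lower}. Put
\[
 w=\left\lceil\frac1{100Rp}\right\rceil,\qquad\sigma=2\tau+w.
\]
Since $Rp\le1$ and $p\le p\tau\le1/100$, we have $p\sigma\le0.04$ and
\begin{equation}\label{params}
\begin{gathered}
 Rp(w-1)\le\tfrac1{100}\le Rpw\le2,\qquad n\le100w,\\
 Rp\sigma\le2m,\qquad \sigma\le200mw,\qquad\alpha^{-\sigma}\le1.05.
\end{gathered}
\end{equation}
Extend each replica to negative times by running $Q$ from its starting point,
independently of everything else. The rule does not see this extension. Define
the \emph{window}
\[
 \xi_j=(X(j),X(j-1),\ldots,X(j-\tau-w)),
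\]
and let $\hat\rho$ be the law of $\xi_0$. By~\eqref{reverse},
$(\xi_j)_{j\ge0}$ is a Markov chain with escape time $T$ and QSD $\hat\rho$.
Its reversed kernel $\hat Q$ is the transition kernel of
$\xi_0,\xi_{-1},\ldots$. The first coordinate of $\xi_{-\sigma}$ is reached
from the last coordinate of $\xi_0$ by $\tau$ steps of $Q$. Also
$\alpha\hat\rho(\hat Qv)=\E(v(\xi_0)\one_{T>1})$. Hence on
$L^\infty(\hat\rho)$,
\begin{equation}\label{Qhat}
 \osc(\hat Q^\sigma v)\le\tfrac12\osc v,\qquad
 \hat\rho(\hat Qv)\le\alpha^{-1}\hat\rho(v)\quad\text{if }v\ge0.
\end{equation}
Call a function $g\ge0$ of the window \emph{$\delta$-small} if its sum over any
$\sigma$ consecutive windows of any sequence in $U$ is at most $\delta$. The
next lemma controls the change in the QSD caused by killing at such a rate.

We use the following form of the Krein--Rutman theorem~\cite{nussbaum}. If a
bounded positive operator on a Banach lattice has spectral radius $\gamma$
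strictly larger than its essential spectral radius, then it has a nonzero
nonnegative eigenvector with eigenvalue $\gamma$.

\begin{lemma}\label{lem:qsd}
Let $g$ be $\delta$-small with $\delta\le1/100$. There are $\gamma\in(0,1]$ and
a function $\psi$ with $\hat\rho(\psi)=1$ such that
\[
 \hat Q(e^{-g}\psi)=\gamma\psi,\qquad\|\psi-1\|_\infty\le3\delta,\qquad
 \Var_{\hat\rho}(\psi)\le C\delta\sigma\hat\rho(g).
\]
\end{lemma}

\begin{proof}
Let $Sv=\hat Q(e^{-g}v)$ on $L^\infty(\hat\rho)$, with spectral radius
$\gamma\le1$. Then $S^\sigma=\hat Q^\sigma-\Delta$, where
\[
 \Delta v(\xi)=\E\Big(\big(1-e^{-g(\xi_{-1})-\cdots-g(\xi_{-\sigma})}\big)
 v(\xi_{-\sigma})\,\Big|\,\xi_0=\xi\Big).
\]
The operator $\Delta$ is positive and $\Delta1\le\delta$.
By~\eqref{params} and~\eqref{Qhat}, $\hat\rho(\Delta1)\le2\sigma\hat\rho(g)$.
Since $S^\sigma1\ge e^{-\delta}$, we have $\gamma^\sigma\ge e^{-\delta}$.

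By~\eqref{Qhat}, $S^{2\sigma}$ is within $\frac12+2\delta<\gamma^{2\sigma}$ in
norm of the rank one operator $v\mapsto\hat\rho(\hat Q^{2\sigma}v)1$. So the
essential spectral radius of $S$ is less than $\gamma$, and there is $\psi\ge0$
with $S\psi=\gamma\psi$ and $\hat\rho(\psi)=1$. From
\begin{equation}\label{eigen}
 \gamma^\sigma\psi=\hat Q^\sigma\psi-\Delta\psi
\end{equation}
we get $e^{-\delta}\osc\psi\le\frac12\osc\psi+\delta(1+\osc\psi)$. Thus
$\|\psi-1\|_\infty\le\osc\psi\le3\delta$.

Iterating~\eqref{eigen} gives
\[
 \psi=\gamma^{-k\sigma}\hat Q^{k\sigma}\psi
 -\sum_{j=0}^{k-1}\gamma^{-(j+1)\sigma}v_j,\qquad
 v_j=\hat Q^{j\sigma}\Delta\psi\ge0.
\]
The oscillation of the first term tends to $0$ as $k\to\infty$. The variance of
a nonnegative function is at most its oscillation times its mean. So
\eqref{params} and~\eqref{Qhat} give
\[
 \Var_{\hat\rho}(v_j)\le(2\delta\,2^{-j})\,(4\sigma\hat\rho(g)\,1.05^j).
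\]
The triangle inequality for standard deviations now gives the result, because
the series $\sum_je^{(j+1)/100}(0.525)^{j/2}$ converges.
\end{proof}

The next lemma is the main step. For a rule applied to the original chain, let
$D^r=\max\{j\le T^r:A^r(j)\le W\}$ be the number of steps that replica $r$ has
completed when the rule stops.

\begin{lemma}\label{lem:key}
There is a universal $c_1>0$ with the following property. Let $g$ be
$\delta$-small, put $\theta=\hat\rho(g)/p$, and suppose that
\begin{equation}\label{small}
 \theta\le1,\qquad\delta\log m\le c_1,\qquad\delta\theta\,m\log m\le c_1.
\end{equation}
Then every $\varepsilon$-consistent rule satisfies
\[
 \E(N\wedge1)\ge\frac\theta{20}-\varepsilon,\qquad\text{where}\quad
 N=\sum_{r=1}^R\ \sum_{w-1\le j<D^r}g(\xi^r_j).
\]
\end{lemma}

\begin{proof}
Take $c_1\le1/100$, so that Lemma~\ref{lem:qsd} applies. Since $E\setminus U$
is uncountable, it has a point $\partial$ with $\PP(X_{par}=\partial)=0$.
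Modify the window chain as follows. From $\xi$ it escapes to $\partial$ with
probability $1-e^{-g(\xi)}$, and otherwise it moves as before. For bounded $v$,
\[
 \E\big(\psi(\xi_0)e^{-g(\xi_0)}v(\xi_1)\one_{T>1}\big)
 =\alpha\hat\rho\big(v\,\hat Q(e^{-g}\psi)\big)=\alpha\gamma\hat\rho(\psi v).
\]
So $\psi\hat\rho$ is a QSD of the modified chain. In one step from this QSD,
the new exit is taken with probability $\hat\rho(\psi(1-e^{-g}))\ge p\theta/2$,
and an original exit with probability at most $2p$. The escape point therefore
equals $\partial$ with probability at least $\theta/(\theta+4)\ge\theta/5$.

Give the rule the first coordinates of $R$ independent copies of the modified
chain, started from $\psi\hat\rho$, and call its output $X'_{par}$. By
Lemma~\ref{lem:reverse} for the modified chain, each input path has the form
$(Y_G,\ldots,Y_0)$. Conditioning on $G=j$ shows that the law of
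$(Y_j,\ldots,Y_1)$ is absolutely continuous with respect to that of
$(X(0),\ldots,X(j-1))$ given $T\ge j$. So Assumption~\ref{A}(ii) gives the
hypotheses of Lemma~\ref{lem:transfer}, and
\begin{equation}\label{mustfind}
 \PP(X'_{par}=\partial)\ge\theta/5-\varepsilon.
\end{equation}

The modified input can be built from the original one. Weight the original law
by $L=\prod_r\psi(\xi_0^r)$. Given the paths, mark each step $j<T^r$ of each
replica $r$ independently with probability $1-e^{-g(\xi^r_j)}$. Send each path
to $\partial$ at its first marked step, if it has one. If no step $j<D^r$ of
any replica is marked, Definition~\ref{def:rule} gives $X'_{par}=X_{par}$,
which almost surely differs from $\partial$. Hence
\begin{equation}\label{split}
 \PP(X'_{par}=\partial)\le\E(LN_0)+3\E(N\wedge1)+\E(L\one_{L>3}),
\end{equation}
where $N_0=\sum_r\sum_{0\le j<(w-1)\wedge T^r}g(\xi_j^r)$. By independence,
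quasistationarity and~\eqref{params},
\begin{equation}\label{early}
 \E(LN_0)\le2R(w-1)p\theta\le\theta/50.
\end{equation}

It remains to bound the last term of~\eqref{split}. Let
$a=2+3\log m\le5\log m$ and $\phi(x)=x^a-1-a(x-1)$. Then $\phi\ge0$ on
$[0,\infty)$, and for $x\ge3$,
\[
 \phi(x)\ge(3^{a-1}-a)x\ge3^{a-2}x\ge m^3x.
\]
Since $(1+3\delta)^{a-2}\le2$, Taylor's formula gives
$\hat\rho(\psi^a)\le1+a^2\Var_{\hat\rho}(\psi)$. Put
$V=a^2R\Var_{\hat\rho}(\psi)$. As $\E(L)=1$,
\[
 \E(L\one_{L>3})\le m^{-3}\E(\phi(L))\le m^{-3}(e^V-1)\le m^{-3}Ve^V.
\]
Lemma~\ref{lem:qsd} and~\eqref{params} give $V\le C\delta\theta\,m(\log m)^2$.
By~\eqref{small}, both $V\le Cc_1\log m$ and $V\le Cc_1m^2\theta$. For $c_1$
small enough we get $e^V\le m$ and $\E(L\one_{L>3})\le\theta/50$. Together
with~\eqref{mustfind}--\eqref{early}, this gives
$3\E(N\wedge1)\ge4\theta/25-\varepsilon$, which implies the claim.
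\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $t>0$. Call an integer interval $[i,j]$ \emph{expensive} if
$0\le j-i<w$ and
\[
 \sum_{l=i}^{j-1}\kappa(X(l))\le t<\sum_{l=i}^{j}\kappa(X(l)).
\]
Let $k(\xi_j)$ be the number of expensive intervals ending at $j$. Put
\[
 q=\hat\rho(k),\qquad\chi=\chi(t)=1\wedge Rq.
\]
We begin with three facts about $k$.

At most one expensive interval starts at each index. Therefore
\begin{equation}\label{ksum}
 \text{the sum of $k$ over $l$ consecutive windows is at most $l+w$.}
\end{equation}
Next, $A^1(w)>t$ if and only if $[0,j]$ is expensive for replica $1$ for some
$j<w\wedge T^1$. By quasistationarity this has probability
$\sum_{j<w}\alpha^j\PP([-j,0]\text{ is expensive})\le q$. The same bound holds
for each later block of $w$ steps. As $n\le100w$, a union bound gives
\begin{equation}\label{Mbound}
 \PP(M>100t)\le100\chi(t),\qquad\E(M)\le10^4\int_0^\infty\chi(t)\,dt.
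\end{equation}
Lastly, an expensive interval of replica $r$ ending in $[w-1,D^r-1]$ is
contained in $[0,D^r-1]$, whose total cost is at most $W$. Expensive intervals
with left endpoints congruent modulo $w$ are disjoint, and each costs more than
$t$. So
\begin{equation}\label{work}
 \sum_{w-1\le j<D^r}k(\xi_j^r)\le\frac{wW}t\one_{W>t}\qquad\text{for each }r.
\end{equation}

The bounds on $\chi$ below are trivial if $q=0$, so let $q>0$ and put
$\lambda=\chi/(Rq)\le1$. We apply Lemma~\ref{lem:key} to functions
\begin{equation}\label{gdef}
 g=\frac{\lambda k'}{w\Lambda},\qquad\text{where }0\le k'\le k
 \text{ and }\hat\rho(k')\ge q/2.
\end{equation}
By~\eqref{params}, $\chi/(4\Lambda)\le\theta\le100/\Lambda$. Thus
whenever~\eqref{small} holds,
\begin{equation}\label{use}
 \PP(W>t)\ge\E(N\wedge1)\ge\frac\chi{80\Lambda}-\varepsilon,
\end{equation}
where the first inequality comes from~\eqref{work}.

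Write $b=(m\log m)^{1/3}\ge1$. By~\eqref{ksum} and~\eqref{params}, every $g$
in~\eqref{gdef} is $\delta$-small with $\delta=201m/\Lambda$. So~\eqref{small}
holds for $\Lambda=C_2b^3$, if $C_2$ is a large enough constant. With $k'=k$,
\eqref{use} and~\eqref{Mbound} prove (ii).

For (i), let $\varepsilon=0$. We separate isolated expensive intervals from
clustered ones. Put
\[
 K(\xi_j)=\sum_{j-\tau<i\le j}k(\xi_i),\qquad
 k^-=k\one_{K\le bw},\qquad k^+=k\one_{K>bw}.
\]
Since $k$ depends only on the latest $w$ states, $K$ is indeed a function of
the window. At least one of $\hat\rho(k^-)$ and $\hat\rho(k^+)$ is at least
$q/2$.

Suppose first that $\hat\rho(k^-)\ge q/2$, and take $k'=k^-$. The sum of $k^-$
over $\tau$ consecutive windows is at most $bw$, since it is bounded by the
value of $K$ at the last nonzero term. With~\eqref{ksum}, its sum over
$\sigma=2\tau+w$ windows is at most $4bw$. So we may take $\delta=4b/\Lambda$.
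Since $\log m\le Cb$ and $m\log m=b^3$, condition~\eqref{small} now holds for
$\Lambda=C_3b^2$, with $C_3$ large. Then~\eqref{use} gives
\begin{equation}\label{case1}
 \chi\le Cb^2\,\PP(W>t).
\end{equation}

Suppose instead that $\hat\rho(k^+)\ge q/2$, and take $k'=k^+$ and
$\Lambda=C_2b^3$. Let $Z$ be the number of replicas with $T^r\ge w$ and
$K(\xi^r_{w-1})>bw/2$. We claim that on $\{W\le bt/2\}$ only these replicas
contribute to $N$. Indeed, if replica $r$ contributes, then $K(\xi^r_j)>bw$ for
some $w-1\le j<D^r$. By~\eqref{work}, the terms of this sum with $i\ge w-1$ add
up to at most $bw/2$. The other terms all appear in $K(\xi^r_{w-1})$, which
proves the claim. Using~\eqref{work} again,
\begin{equation}\label{NZ}
 N\le\frac{\lambda Z}\Lambda\,\frac Wt\one_{W>t}\qquad\text{on }\{W\le bt/2\}.
\end{equation}

The variable $Z$ is binomial, and $\hat\rho(K)\le2\tau q$ by~\eqref{Qhat}.
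Markov's inequality and $\tau\le100mw$ give
\[
 \lambda\E(Z)\le\frac{4\lambda R\tau q}{bw}\le\frac{400\chi m}b.
\]
As $\lambda\le1$, it follows that $\E(e^{\lambda Z})\le e^{800\chi m/b}$. As
$\chi\le1$, convexity gives $\E(e^{\lambda Z}-1)\le\chi e^{800m/b}$. Since
$m/b\ge m^{1/3}$ and $\Lambda=C_2m\log m$, for a large constant $C_4$ we have
\[
 \PP(\lambda Z>C_4m/b)\le\frac{\chi e^{800m/b}}{e^{C_4m/b}-1}
 \le\frac\chi{160\Lambda}.
\]
Combining this with~\eqref{NZ} and the second inequality in~\eqref{use},
\begin{equation}\label{case2}
 \chi\le Cb^3\,\PP(W>bt/2)
 +\frac{Cm}b\,\E\left(\frac Wt\one_{t<W\le bt/2}\right).
\end{equation}

For every $t$, then, $\chi(t)$ is at most the sum of the right sides
of~\eqref{case1} and~\eqref{case2}. Integrate over $t$, using
$\int_0^\infty t^{-1}\one_{t<W\le bt/2}\,dt\le\log b\le\log m$.
By~\eqref{Mbound},
\[
 \E(M)\le C\left(b^2+\frac{m\log m}b\right)\E(W)=2Cb^2\,\E(W).
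\]
With Proposition~\ref{prop:sync} this proves (i). The last assertion follows
because $m\le4$ when $R\tau\le\E(T)$, and the synchronous ordering is
consistent~\cite{aristoff,als}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Here $\tau=1$ and $m\le4$, and the mean serial cost is $2Rn$. If $Rn\ge100$,
Assumption~\ref{A} holds. Let $j=\lfloor\log R/\log\log R\rfloor$, so that
$1\le j\le n$ and $j^j\le R$. Then
\[
 \PP(A^1(n)>jn)\ge\alpha^n\binom nj n^{-j}(1-1/n)^n\ge\frac1{8j^j}\ge\frac1{8R}.
\]
So $\PP(M>jn)\ge1-e^{-1/8}$. For $\varepsilon_0$ small,
Theorem~\ref{thm:lower}(ii) gives $\PP(W>jn/100)\ge c$. Thus $\E(W)\ge cjn$, as
required.

If $Rn<100$ it suffices to show $\PP(W\ge1)\ge1/2$. Pick $\partial\notin U$
with $\PP(X_{par}=\partial)=0$, and replace all escape points by $\partial$.
On $\{W<1\}$ no step has been completed, so the output is unchanged. By
Lemma~\ref{lem:transfer}, the new output is $\partial$ with probability at
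least $1-\varepsilon_0$. Hence $\PP(W\ge1)\ge1-\varepsilon_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pointer}]
Let $(\mathbf x_j,z_j)$ be the configuration and pointer after $j$ complete
iterations. We claim that
\begin{equation}\label{invariant}
 \PP(T_{par}>j,\ \mathbf x_j\in d\mathbf x,\ z_j\in dz)
 =\alpha^j\rho^{\otimes R}(d\mathbf x)\,\nu(dz).
\end{equation}
This is clear for $j=0$. The algorithm has not looked beyond the current states
of the replicas, so given its history, the selected replica moves according to
$P$. For each fixed $z$, moving that replica and discarding escapes sends
$\rho^{\otimes R}$ to $\alpha\rho^{\otimes R}$. So~\eqref{invariant} implies
\begin{equation}\label{halfstep}
 \PP(T_{par}>j+1,\ \mathbf x_{j+1}\in d\mathbf x,\ z_j\in dz)
 =\alpha^{j+1}\rho^{\otimes R}(d\mathbf x)\,\nu(dz).
\end{equation}
Applying~\eqref{preserve} for each fixed $\mathbf x$ completes the induction.
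For $F\subseteq E\setminus U$, \eqref{invariant} gives
\[
 \PP(T_{par}=j+1,\,X_{par}\in F)=\alpha^j\int\rho(dx)P(x,F)
 =\PP(T=j+1,\,X(T)\in F).
\]
It also gives $\E(f_{par})=\sum_{j\ge0}\alpha^j\rho(f)$, which is the mean of
$\sum_{j<T}f(X(j))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:example}]
The reversed chain moves from $i\ge1$ to $i-1$, and leaves $0$ with probability
$u/(1-3\ell u)$. Since $3\ell u=3b^2/R\le1/3$, from every starting point it is
at $0$ after $3\ell$ steps with probability at least $1/2$. Before that time,
copies started at $3\ell$ and $3\ell-1$ are at different deterministic points.
So $\tau=3\ell$ and $m=3+3b^3$. Also $p\tau=3b^3/R\le1/100$, so
Assumption~\ref{A} holds. The mean serial cost is $\rho(\kappa)/p=Rn+b^2n$.
Note that a replica's visits to $B$ are at least $s$ steps apart.

To prove (i), condition on the sequence of selections. Let $d_r$ of its first
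$Rn$ terms equal $r$. With probability $(1-p)^{Rn}\ge1/4$, none of these steps
is an escape. Given this, the replicas are independent and stationary along
these steps. If some $d_r\ge s$, then $W\ge s$. Otherwise replica $r$ makes at
most one of these steps from $B$, and makes one with probability $d_rbu$. These
probabilities sum to $1$, so $W\ge s$ with conditional probability at least
$1-e^{-1}$. Thus $\E(W)\ge(1-e^{-1})s/4\ge s/7$.

To prove (ii), we first define the kernels. Let
\[
 h(i)=\min\{i/\ell,\,1,\,3-i/\ell\},\qquad h^-(i)=h(i-1)\text{ for }i\ge1,
 \qquad h^-(0)=0.
\]
Then $h=1$ on $B$, and $h^-(i')=h(i)$ for every transition $i\to i'$ of the
chain within $U$. For a configuration $\mathbf x$, consider the sets of pointers
\[
 I=I(\mathbf x)=\{(r,v):v<h^-(x^r)\},\qquad O=O(\mathbf x)=\{(r,v):v<h(x^r)\}.
\]
The kernel $\Pi_{\mathbf x}(z,\cdot)$ chooses the set $O$ with probability
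\[
 1\wedge\frac{\nu(O)}{\nu(I)}\quad\text{if }z\in I,\qquad
 \frac{(\nu(O)-\nu(I))^+}{1-\nu(I)}\quad\text{if }z\notin I,
\]
and otherwise chooses its complement. It then draws the new pointer uniformly
from the chosen set. If $z$ has law $\nu$, then $O$ is chosen with probability
$\nu(O)$, so~\eqref{preserve} holds. As in a zig-zag process~\cite{br}, the
pointer switches between its two modes only as often as invariance requires.

Let $F$ be the event that $z_j\in O(\mathbf x_j)$ for some $j<T_{par}$. Outside
$F$, no step from $B$ is used. On $F$, at most $1+J^r/s$ such steps of replica
$r$ are used. Therefore
\begin{equation}\label{Wsplit}
 W\le2\max_rJ^r+s\one_F.
\end{equation}

We bound $\PP(F)$ by considering the first $j$ with $z_j\in O(\mathbf x_j)$.
This is $0$ with probability $\rho(h)=2\ell u\le2/b^2$. If it is $j\ge1$, then
$z_{j-1}\notin O(\mathbf x_{j-1})$, and so $z_{j-1}\notin I(\mathbf x_j)$.
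By~\eqref{halfstep}, this case has probability at most
$\alpha^j\rho^{\otimes R}\big((\nu(O)-\nu(I))^+\big)$. Now
\[
 \nu(O)-\nu(I)=\frac1R\sum_{r=1}^R(h-h^-)(x^r).
\]
Under $\rho^{\otimes R}$ the summands are independent, with mean $0$ and
variance $2u/\ell$. Hence
\begin{equation}\label{PF}
 \PP(F)\le\frac2{b^2}+\frac1p\sqrt{\frac{2u}{\ell R}}
 =\frac{2+\sqrt2}{b^2}\le\frac4{b^2}.
\end{equation}

It remains to bound $\max_rJ^r$. Let $S_j$ be whichever of $O(\mathbf x_j)$ and
its complement contains $z_j$. Given $S_j$, $\mathbf x_j$ and the earlier
history, $z_j$ is uniform on $S_j$. So it points to any given replica with
probability at most $\zeta_j=1/(R\nu(S_j))$. Put
$\Gamma=\sum_{j<T_{par}}\zeta_j$. There are at most two choices of $S_j$ for
each configuration, so~\eqref{invariant} gives
$\E(\Gamma)\le\sum_j2\alpha^j/R=2n$. Since $1+(e-1)\zeta\le e^{2\zeta}$, for
each $r$ the sequence
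\[
 \exp\Big(\sum_{j<i\wedge T_{par}}
 \big(\one_{z_j\text{ points to }r}-2\zeta_j\big)\Big),\qquad i\ge0,
\]
is a supermartingale. By Fatou's lemma $\E(e^{J^r-2\Gamma})\le1$. Summing over
$r$ and using Jensen's inequality,
\[
 \E\big(\max_rJ^r\big)\le2\E(\Gamma)+\log R\le5n.
\]
With~\eqref{Wsplit} and~\eqref{PF}, this gives $\E(W)\le10n+4s/b^2=14n$.
\end{proof}

\subsection{Supplementary results}

We finish by bounding the memory time using conditions on the forward chain.

\begin{remark}\label{rmk:tau}
Suppose $\PP(X(j)\in\cdot\,,\,T>j\mid X(0)=x)\ge a(x)\rho(\cdot)$ for all
$x\in U$, where $a\ge0$ and $\rho(a)=\beta\alpha^j>0$. Then
$\tau\le j\lceil1/\beta\rceil$, and $\tau\le j$ if $\beta\ge1/2$.
\end{remark}

\begin{proof}
Iterating~\eqref{reverse} gives
$\alpha^j\rho(dy)Q^j(y,dx)\ge a(x)\rho(dx)\rho(dy)$. So for $\rho$-almost every
$y$, the law $Q^j(y,\cdot)$ dominates one fixed measure of mass $\beta$. Hence
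$\osc(Q^jv)\le(1-\beta)\osc v$, and both bounds follow.
\end{proof}

The first claim about $\tau$ in Section~\ref{sec:memory} is the case
$a(x)=\frac12\PP(T>j\mid X(0)=x)$. For the second, \cite[Assumption~4.1]{als}
provides $j$ and $\beta>0$ such that the killed $j$-step law from any $x\in U$
dominates $\beta$ times that from any $y\in U$. Integrating $y$ against $\rho$
shows that we may take $a\equiv\beta\alpha^j$.

\end{document}
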